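# Sharp Worst-Case Bounds for the Lanczos Approximation of the Matrix Logarithm and Related Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be symmetric with spectrum in $[a,b]\subset(0,\infty)$, and put $\kappa=b/a$ and $z=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We study the worst-case errors of $k$ Lanczos steps, in exact arithmetic, for $\log(A)\beta$ and $\beta^T\log(A)\beta$. Our explicit bounds are within factors $3$ and $3/2$ of the worst case for all $k$ and $\kappa$. They are asymptotically exact both as $k/\sqrt\kappa\to\infty$ and as $k/\sqrt\kappa\to0$. We also prove that the relative error for $\log(A)\beta\neq0$ never exceeds $5\sqrt\kappa\,z^{k-1}/k$. For a fixed interval and a class of functions containing the logarithm and $x^\alpha$, $0<|\alpha|<1$, the ratio of the worst-case error for $f(A)\beta$, $\|\beta\|=1$, to the best uniform approximation error converges as $k\to\infty$. The limit is explicit and is below $8/(3\sqrt3)\approx1.54$, whereas the classical estimate gives $2$. For $A^{-1}\beta$, we find the worst-case Euclidean error exactly at every step.

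**Keywords:** matrix logarithm; Lanczos method; worst-case error; Stieltjes function; Chebyshev polynomial

**MSC:** 65F60; 65F10; 41A10

## 1. Introduction

Vectors $f(A)\beta$ and quadratic forms $\beta^Tf(A)\beta$ are needed in log-determinant estimation, Gaussian sampling and fractional diffusion. For a large symmetric matrix $A$, they are usually approximated by the Lanczos method [1,2]. A basic question is how large the error can be after $k$ steps when only an interval containing the spectrum is known.

Throughout, $A$ is real symmetric with spectrum in $[a,b]$, where $0<a<b$. The norm is Euclidean, $\|\beta\|=1$, arithmetic is exact, and

$$
\kappa=\frac ba,\qquad z=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

Let $f_k$ be the $k$-th Lanczos approximation of $f(A)\beta$. We consider

$$
W_k(f)=\sup\|f(A)\beta-f_k\|,\qquad G_k(f)=\sup|\beta^Tf(A)\beta-\beta^Tf_k|,\qquad V_k(f)=\sup\frac{\|f(A)\beta-f_k\|}{\|f(A)\beta\|}.
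$$

The suprema run over all such $A$ and $\beta$ of all dimensions, with $f(A)\beta\ne0$ in the last one. Let $\mathcal P_m$ be the space of polynomials of degree at most $m$, and let $E_m(f)$ be the error of best uniform approximation of $f$ from $\mathcal P_m$ on $[a,b]$. The classical estimates are

$$
W_k(f)\le2E_{k-1}(f),\qquad G_k(f)\le2E_{2k-1}(f);\tag{1}
$$

see, for example, ([3], Lemma 2.2). From (1) and the Chebyshev series of the logarithm, Gu, Srivastava and Liu ([4], Theorem 1) obtained

$$
W_k(\log)\le\frac{2(\sqrt\kappa+1)}{k}z^k,\qquad G_k(\log)\le\frac{\sqrt\kappa+1}{k}z^{2k}.\tag{2}
$$

They asked whether their bounds can be improved. They state the first one as a relative error bound, which then contains the factor $1/\|\log(A)\beta\|$. This factor is unbounded when $1\in[a,b]$.

Earlier bounds for the logarithmic quadratic form appear in [5,6]. Beckermann and Reichel [7] gave explicit upper and lower estimates for the approximation of Markov functions, with applications to Krylov methods. Another line of work compares $f_k$ with the best vector in the Krylov subspace [8,9]. For Stieltjes and related functions, Chen and Persson [10] found the optimal Euclidean comparison factor $(\kappa+1)/(2\sqrt\kappa)$. Together with (1), this gives

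$$
W_k(f)\le\min\Big\{2,\frac{\kappa+1}{2\sqrt\kappa}\Big\}E_{k-1}(f),\tag{3}
$$

which is the best earlier worst-case estimate known to us.

We show that the worst case is governed by the smaller constants

$$
C_k=C_k(z)=\min_{0<\rho\le1}\frac{(1+\rho^2)(1+z^2\rho^2)}{2\rho\,(1-z^{2k}\rho^2)},\qquad C_\infty=\min_{0<\rho\le1}\frac{(1+\rho^2)(1+z^2\rho^2)}{2\rho}<\frac{8}{3\sqrt3}.\tag{4}
$$

Theorem 1 replaces (2) by two-sided estimates valid for all $k$ and $\kappa$. In particular,

$$
W_k(\log)\sim C_\infty\frac{2z^k}{k(1-z^2)}\quad\Big(\frac k{\sqrt\kappa}\to\infty\Big),\qquad W_k(\log)\sim\log\frac{\kappa}{k^2}\quad\Big(\frac k{\sqrt\kappa}\to0\Big),
$$

where $\sim$ means that the ratio tends to $1$. Theorem 2 removes $1/\|\log(A)\beta\|$ from the relative error bound. For a fixed interval and Stieltjes-type functions singular at the origin, Theorem 3 shows that $C_\infty$ is the exact asymptotic replacement for the factor in (3). It also determines the asymptotics of $V_k$. Theorem 4 treats the inverse and fractional powers.

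Section 2 recalls the Lanczos approximation and its error function. Section 3 contains the results and proofs, Section 4 gives two examples, and Section 5 concludes.

## 2. Lanczos Approximation of $f(A)\beta$ and $\beta^Tf(A)\beta$

The Lanczos process produces an orthonormal basis $Q_k$ of $\operatorname{span}\{\beta,A\beta,\dots,A^{k-1}\beta\}$ with $Q_k\mathbf e_1=\beta$, and the tridiagonal matrix $S_k=Q_k^TAQ_k$. The approximations are

$$
f_k=Q_kf(S_k)\mathbf e_1,\qquad \beta^Tf_k=\mathbf e_1^Tf(S_k)\mathbf e_1 .
$$

Let $\sigma$ be the probability measure defined by $\int q\,d\sigma=\beta^Tq(A)\beta$, and write $\|q\|_\sigma=\|q(A)\beta\|$. Every finitely supported probability measure on $[a,b]$ arises from a diagonal $A$.

If $\sigma$ has at most $k$ atoms, the process terminates with the exact answer and all errors are zero. We therefore assume that there are more than $k$ atoms. Then the characteristic polynomial $\pi_k$ of $S_k$ has simple zeros in $(a,b)$, and it is the unique monic polynomial of degree $k$ orthogonal to $\mathcal P_{k-1}$ in $L^2(\sigma)$. Moreover, $f_k=p_f(A)\beta$, where $p_f\in\mathcal P_{k-1}$ interpolates $f$ at these zeros [1,2]. With $r_f=f-p_f$, the two errors are $\|r_f\|_\sigma$ and $|\int r_f\,d\sigma|$.

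Let $\mathcal F$ be the class of functions satisfying, for one choice of sign,

$$
\pm f(x)=c_0+\int_{[0,\infty)}\Big(\frac1{x+t}-\frac1{1+t}\Big)d\mu(t),\qquad x>0,
$$

where $c_0\in\mathbb R$ and $\mu\ne0$ is a positive measure with $\int(1+t)^{-2}d\mu<\infty$. The logarithm has $d\mu=dt$. The power $x^\alpha$, $0<|\alpha|<1$, has $d\mu=\pi^{-1}|\sin\pi\alpha|\,t^\alpha dt$. For $1/x$, the measure $\mu$ is the unit mass at $0$.

The error function of $1/(x+t)$ is

$$
r_t(x)=\frac{\pi_k(x)}{\pi_k(-t)(x+t)}.
$$

Integration gives the known representation [10,11]

$$
\pm r_f(x)=\int r_t(x)\,d\mu(t)=r_0(x)\,x\,g(x),\qquad g(x)=\int\frac{\pi_k(0)}{\pi_k(-t)}\,\frac{d\mu(t)}{x+t}.\tag{5}
$$

On $(0,\infty)$, the function $g$ is positive and decreasing, and $xg(x)$ is nondecreasing.

Put $h=(b-a)/2$, $z=e^{-\delta}$ and $\eta=\cosh\delta=(b+a)/(b-a)$. Note that $\delta\ge2/\sqrt\kappa$. For $x\in[a,b]$, write

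$$
y=\eta-x/h=\cos\phi,\qquad \zeta=e^{i\phi},\qquad 0\le\phi\le\pi .
$$

Let $\kappa_t,z_t,\delta_t,\eta_t$ be the parameters of the shifted interval $[a+t,b+t]$. Then $z_t$ decreases strictly with $t$, and

$$
\eta_t=\eta+t/h,\quad a+t=h(\eta_t-1),\quad (a+t)(b+t)=h^2\sinh^2\delta_t,\quad \kappa_t=\coth^2(\delta_t/2).
$$

For $m\ge1$ and $f\in\mathcal F$, define

$$
\mathcal E_m(t)=\frac{z_t^{m-1}}{h\sinh^2\delta_t}=\frac{h\,z_t^{m-1}}{(a+t)(b+t)},\qquad I_m(f)=\int\mathcal E_m(t)\,d\mu(t)<\infty .
$$

Finally, $T_j$ denotes the Chebyshev polynomial of the first kind.

## 3. Main Achievements

We begin with five lemmas. The first uses the orthogonality of $\pi_k$ and the monotonicity properties of $g$, as Chen and Persson [10] do. The difference is that we keep a weight inside the integral.

**Lemma 1.** *Let $f\in\mathcal F$, $0<\tau<a$ and $p\in\mathcal P_{k-1}$. Then*

$$
\|r_f\|_\sigma^2\le\int\frac{x^2}{4\tau(x-\tau)}\,(f-p)^2\,d\sigma .
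$$

**Proof.** Let $\psi(x)=g(2\tau)/g(x)$. This value lies between $1$ and $x/(2\tau)$, so $\psi>1/2$ on $[a,b]$. By (5), $\psi r_f$ is a constant multiple of $\pi_k$. Since $f-p-r_f\in\mathcal P_{k-1}$, we have $\int\psi r_f^2\,d\sigma=\int\psi r_f(f-p)\,d\sigma$. Completing the square gives

$$
\int r_f^2\,d\sigma=\int\big[2\psi r_f(f-p)-(2\psi-1)r_f^2\big]d\sigma\le\int\frac{\psi^2}{2\psi-1}(f-p)^2d\sigma .
$$

The function $v^2/(2v-1)$ decreases on $(1/2,1]$ and increases on $[1,\infty)$. Hence we may replace $\psi$ by $x/(2\tau)$. $\square$

**Lemma 2.** *Let $\vartheta$ be the unique positive root of*

$$
\tanh\vartheta+\tanh(\vartheta+\delta)=\coth(\vartheta+k\delta).\tag{6}
$$

*Then*

$$
C_k=\frac{e^{(k-1)\delta}\cosh\vartheta\,\cosh(\vartheta+\delta)}{\sinh(\vartheta+k\delta)}.\tag{7}
$$

*The constant $C_k(z)$ is nondecreasing in $z$, and*

$$
1\le C_\infty\le C_k\le\min\Big\{1+z,\frac{C_\infty}{1-z^{2k}}\Big\},\qquad C_k<\frac{\kappa+1}{2\sqrt\kappa},\qquad C_\infty<\frac8{3\sqrt3}.
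$$

**Proof.** The substitution $\rho=e^{-\vartheta}$ turns the first quotient in (4) into the right side of (7). Its logarithmic derivative in $\vartheta$ is the left side of (6) minus the right side. This difference is increasing, negative at $0$ and positive at infinity, which proves (7). It also shows that $C_k$ is strictly below the value at $\rho=1$. That value is at most $(1+z^2)/(1-z^2)=(\kappa+1)/(2\sqrt\kappa)$.

To prove $C_k\le1+z$, use $C_k\le C_1$ and the trial value $\sinh\vartheta=z$. With $S=\sqrt{1+z^2}$,

$$
C_1\le\cosh\vartheta\coth(\vartheta+\delta)=\frac{S^3+z(1-z^2)}{zS+1-z^2}\le1+z ,
$$

where the last inequality is equivalent to $S\le1+z$. The remaining claims follow directly from (4), with $\rho=1/\sqrt3$ for the last one. $\square$

The next lemma uses polynomials of Bernstein–Szegő type [12,13]. Let $D$ be a real polynomial of degree less than $k$, with $D(0)>0$ and no zeros in the open unit disc. We write $|D|$ for the function $x\mapsto|D(\zeta)|$ on $[a,b]$. For $0\le v\le1$, define a polynomial $R_v$ of degree $k$ by

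$$
R_v(\cos\phi)=\operatorname{Re}\big[\zeta^{-k}(1-v\zeta)D(\zeta)\big].
$$

Factoring $F(\xi)=(1-v\xi)D(\xi)$ shows that $|\xi^kF(1/\xi)|\le|F(\xi)|$ for $|\xi|<1$. Since $2R_v(\eta_t)=z_t^{-k}F(z_t)+z_t^kF(1/z_t)$, it follows that

$$
\left|\frac{2z_t^kR_v(\eta_t)}{(1-vz_t)D(z_t)}-1\right|\le z^k\qquad(t\ge0).\tag{8}
$$

In particular, $R_v(\eta_t)>0$. With $\vartheta$ from (6), set

$$
w=\frac{\cosh\vartheta}{\cosh(\vartheta+\delta)},\quad u=\frac{\sinh\vartheta}{\sinh(\vartheta+\delta)},\quad B=\frac{\cosh\vartheta}{h\sinh\delta\,R_w(\eta)},\quad \lambda=\frac{u+w}{2w}\,\frac{R_w(\eta)}{R_u(\eta)}.
$$

**Lemma 3.**

(i) *For every $\sigma$, we have $\|r_0\|_\sigma\le B\,\||D|\|_\sigma$.*

(ii) *If $D$ has no zeros in the closed unit disc, there is a measure $\sigma$ with $k+1$ atoms for which $\pi_k(x)$ is a multiple of $R_u(y)$ and*

$$
\|r_0\|_\sigma^2=4\lambda(1-\lambda)B^2\,\||D|\|_\sigma^2 .
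$$

(iii) *If $D=1$, then $\lambda=1/2$, $B=C_k\mathcal E_k(0)$, and*

$$
\frac{R_u(\eta)}{R_u(\eta_t)}\ge\frac a{a+t}\Big(\frac{z_t}z\Big)^{k-1}\qquad(t\ge0).\tag{9}
$$

**Proof.** The addition formulas give

$$
1/w-\eta=\tanh\vartheta\sinh\delta,\qquad 1/u-\eta=\coth\vartheta\sinh\delta.\tag{10}
$$

Thus $0<u<z<w<1$. Multiplying the two identities yields $1+uw=\eta(u+w)$.

(i) Let $\tau=h\big(\eta-(w+1/w)/2\big)$, which lies in $(0,a)$. By (10),

$$
\tau=\frac{hw}2\big[\sinh^2\delta-(1/w-\eta)^2\big]=\frac{hw\sinh^2\delta}{2\cosh^2\vartheta},\qquad x-\tau=\frac h{2w}|1-w\zeta|^2 .
$$

The polynomial $P(x)=R_w(y)/R_w(\eta)$ therefore satisfies $P(0)=1$ and

$$
\frac{P(x)^2}{4\tau(x-\tau)}\le B^2|D(\zeta)|^2\qquad(a\le x\le b),\tag{11}
$$

with equality wherever $\zeta^{-k}(1-w\zeta)D(\zeta)$ is real. Apply Lemma 1 with $f=1/x$ and $p=(1-P)/x$.

(ii) As $\phi$ runs from $0$ to $\pi$, a continuous argument of $\zeta^{-k}(1-w\zeta)D(\zeta)$ runs from $0$ to $-k\pi$. Choose $a=x_0<\dots<x_k=b$ so that the argument at $x_j$ is $-j\pi$. At these points, (11) is an equality and $R_w$ is nonzero with alternating signs. Also, at these points,

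$$
R_u(y)=R_w(y)\operatorname{Re}\frac{1-u\zeta}{1-w\zeta}=R_w(y)\frac{(u+w)(\eta-y)}{|1-w\zeta|^2}=R_w(y)\,\frac{u+w}{2w}\,\frac x{x-\tau}.\tag{12}
$$

Hence $R_u$ alternates in sign too.

We choose the weights by divided differences, in the manner of Greenbaum [14]. Let $\omega(x)=\prod_j(x-x_j)$, and give $x_j$ a mass proportional to $1/|R_u(y_j)\omega'(x_j)|$, where $y_j=\eta-x_j/h$. Then $\int R_uq\,d\sigma$ is a multiple of $\sum_jq(x_j)/\omega'(x_j)$, which vanishes for $q\in\mathcal P_{k-1}$. So $\pi_k$ is a multiple of $R_u(y)$.

By (12), $r_0=\lambda P/(x-\tau)$ on the support of $\sigma$. Since $P/x-r_0\in\mathcal P_{k-1}$, orthogonality gives $\int xr_0^2\,d\sigma=\int r_0P\,d\sigma$. Consequently,

$$
\tau\|r_0\|_\sigma^2=\int\big[r_0P-(x-\tau)r_0^2\big]d\sigma=\lambda(1-\lambda)\int\frac{P^2}{x-\tau}\,d\sigma .
$$

Equality in (11) now proves (ii).

(iii) Here $R_v=T_k-vT_{k-1}$, and (10) gives

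$$
R_w(\eta)=\frac{\sinh\delta\,\sinh(\vartheta+k\delta)}{\cosh(\vartheta+\delta)},\qquad R_u(\eta)=\frac{\sinh\delta\,\cosh(\vartheta+k\delta)}{\sinh(\vartheta+\delta)}.
$$

Thus $B=C_k\mathcal E_k(0)$ by (7). By (6),

$$
2\lambda=\big(\tanh\vartheta+\tanh(\vartheta+\delta)\big)\tanh(\vartheta+k\delta)=1 .
$$

Finally, writing $R_u=(T_k-T_{k-1})+(1-u)T_{k-1}$, we find

$$
\frac{e^{-(k-1)s}R_u(\cosh s)}{\cosh s-1}=\sum_{j=0}^{2k-2}e^{-js}+(1-u)\frac{1+e^{-2(k-1)s}}{2(\cosh s-1)}.
$$

The right side decreases for $s>0$. Comparing $s=\delta$ with $s=\delta_t$ proves (9). $\square$

**Lemma 4.** *For $f\in\mathcal F$ and $k\ge1$,*

$$
C_k\int\frac{\kappa_t}{\kappa}\,\mathcal E_k(t)\,d\mu(t)\le W_k(f)\le C_kI_k(f).
$$

**Proof.** Lemma 3 with $D=1$, applied to $A+tI$, gives $\|r_t\|_\sigma\le C_k(z_t)\mathcal E_k(t)\le C_k(z)\mathcal E_k(t)$. The upper bound follows from (5) and Minkowski's inequality.

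For the lower bound, take the measure of Lemma 3(ii). Since $xg(x)\ge ag(a)$ on $[a,b]$,

$$
\|r_f\|_\sigma\ge\|r_0\|_\sigma\int\frac a{a+t}\,\frac{R_u(\eta)}{R_u(\eta_t)}\,d\mu(t).\tag{13}
$$

For $D=1$, we have $\|r_0\|_\sigma=C_k\mathcal E_k(0)$. Now use (9) and the identity

$$
\mathcal E_k(0)\Big(\frac a{a+t}\Big)^2\Big(\frac{z_t}z\Big)^{k-1}=\frac{\kappa_t}\kappa\,\mathcal E_k(t).\qquad\square
$$

The last lemma rests on classical ideas. These are Chebyshev's best approximation of a simple fraction [12], its extension to Markov functions (compare [7]), and the duality between best approximation and moment matching (see, for example, [15]). We prove the precise form that we need.

**Lemma 5.** *Let $f\in\mathcal F$, $m\ge1$, $0<\gamma<1$, and*

$$
N(v)=\frac{(v-\gamma)^2}{1-\gamma^2}\cdot\frac{1-v^{2m-2}}{1-v^2}.
$$

*Then*

$$
\int\frac{\mathcal E_m(t)}{1+N(z_t)}\,d\mu(t)\le E_{m-1}(f)\le I_m(f).\tag{14}
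$$

*Moreover, $W_k(f)\ge E_{k-1}(f)$ and $W_k(f)\ge G_k(f)=2E_{2k-1}(f)$.*

**Proof.** For $0<v<1$, put

$$
q_v(y)=\frac1{(v+1/v)/2-y},\qquad \chi_v(y)=\frac{\operatorname{Re}[\zeta^{-m}(1-v\zeta)^2]}{|1-v\zeta|^2}.
$$

The numerator of $\chi_v$ is a polynomial of degree $m$ in $y$, and its denominator is $2v/q_v$. Comparing residues gives

$$
q_v-\frac{4v^{m+1}}{(1-v^2)^2}\chi_v\in\mathcal P_{m-1}.\tag{15}
$$

With $v=z_t$, this says that $1/(x+t)-\mathcal E_m(t)\chi_{z_t}\in\mathcal P_{m-1}$. Since $|\chi_v|\le1$ on $[-1,1]$, integration proves the upper bound in (14).

Given $m+1$ distinct nodes, let $L$ be the divided difference at these nodes, scaled so that its coefficients $\ell_j$ satisfy $\sum|\ell_j|=1$ and $\ell_0>0$. The coefficients alternate in sign and $L$ annihilates $\mathcal P_{m-1}$. Hence $|L(f)|\le E_{m-1}(f)$.

As in Lemma 3(ii), there are nodes $1=y_0>\dots>y_m=-1$ with $\chi_\gamma(y_j)=(-1)^j$. They are zeros of the polynomial

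$$
\Omega(\cos\phi)=\sin\phi\,\operatorname{Im}[\zeta^{-m}(1-\gamma\zeta)^2],
$$

whose degree is at most $m+1$. Using $(1-\gamma v)^2=(1-\gamma^2)(1-v^2)+(v-\gamma)^2$, we obtain

$$
\Omega\Big(\frac{v+1/v}2\Big)=\frac{1-v^2}{4v^{m+1}}\big[(1-\gamma v)^2-v^{2m-2}(v-\gamma)^2\big]=\frac{(1-\gamma^2)(1-v^2)^2}{4v^{m+1}}\big(1+N(v)\big).
$$

Thus $\Omega$ is a nonzero multiple of the node polynomial, and $L(q_v)$ is a constant divided by this expression. The constant is determined by (15) at $v=\gamma$, because $L(\chi_\gamma)=1$. The result is

$$
L\Big(\frac1{x+t}\Big)=\frac{\mathcal E_m(t)}{1+N(z_t)}.
$$

Integration proves the lower bound in (14).

Next, take as nodes $m+1$ alternation points of the best approximation to $f$, so that $|L(f)|=E_{m-1}(f)$. For $m=k$, the measure with masses $|\ell_j|$ gives $\|r_f\|_\sigma\ge|L(r_f)|=E_{k-1}(f)$.

For $m=2k$, write $2L=\sigma-\sigma'$, where $\sigma$ and $\sigma'$ are probability measures with $k+1$ and $k$ atoms. They agree on $\mathcal P_{2k-1}$, so the atoms of $\sigma'$ are the zeros of the polynomial $\pi_k$ of $\sigma$. Therefore $\int r_f\,d\sigma=2L(r_f)=2L(f)$. With (1), this gives $G_k(f)=2E_{2k-1}(f)$. The inequality $G_k\le W_k$ is Cauchy–Schwarz. $\square$

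We will also use the following form of Chebyshev's integral inequality.

**(C)** If a probability density on an interval is multiplied by a positive nonincreasing function and renormalized, then means of nondecreasing functions do not increase, and means of nonincreasing functions do not decrease.

We now turn to the logarithm. Define

$$
\Lambda_m=2\sum_{j=0}^\infty\frac{z^{m+2j}}{m+2j}\le\frac{2z^m}{m(1-z^2)}.
$$

**Theorem 1.** *For all $k\ge1$ and $\kappa>1$,*

$$
\max\Big\{\frac13,\frac k{k+\sqrt\kappa}\Big\}\,C_k\Lambda_k\le W_k(\log)\le C_k\Lambda_k,\tag{16}
$$

$$
\frac{2\Lambda_{2k}}{1+\min\{1/2,\ \kappa/(32k^2)\}}\le G_k(\log)\le2\Lambda_{2k}.\tag{17}
$$

*Both upper bounds are asymptotically exact in each of the following regimes, in which $k$ and $\kappa$ may both vary.*

(i) *If $k/\sqrt\kappa\to\infty$, then*

$$
W_k(\log)\sim C_\infty\frac{2z^k}{k(1-z^2)},\qquad G_k(\log)\sim\frac{2z^{2k}}{k(1-z^2)}.
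$$

(ii) *If $k/\sqrt\kappa\to0$, then $W_k(\log)\sim G_k(\log)\sim\log(\kappa/k^2)$.*

**Proof.** Substitute $s=\delta_t$, so that $dt=h\sinh s\,ds$. Then

$$
I_m(\log)=\int_\delta^\infty\frac{e^{-(m-1)s}}{\sinh s}\,ds=\int_\delta^\infty\frac{2e^{-ms}}{1-e^{-2s}}\,ds=\Lambda_m.\tag{18}
$$

The upper bounds follow from Lemmas 4 and 5.

Let $\langle\cdot\rangle$ denote the mean with respect to the normalized integrand in (18). This density is $me^{-m(s-\delta)}$ times a decreasing function, so (C) applies. For $s\ge\delta$,

$$
-\frac d{ds}\log\coth^2\frac s2=\frac2{\sinh s}\le\frac{\kappa-1}{\sqrt\kappa}\le\sqrt\kappa .
$$

Hence, for $m=k$,

$$
\langle\kappa_t/\kappa\rangle\ge\big\langle e^{-\sqrt\kappa(s-\delta)}\big\rangle\ge\frac k{k+\sqrt\kappa}.
$$

Lemma 4 now gives the second lower bound in (16).

We next prove that

$$
E_{m-1}(\log)\ge\frac{\Lambda_m}{1+\min\{1/2,\ \kappa/(8m^2),\ \Lambda_m^{-1/2}\}}.\tag{19}
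$$

By (14) and Jensen's inequality, $E_{m-1}(\log)\ge\Lambda_m/(1+\langle N\rangle)$ for every $\gamma$, where $N=N(e^{-s})$. If $m=1$, then $N=0$. So let $n=m-1\ge1$.

First take $\gamma=z$. Since $z/(1-z^2)\le\sqrt\kappa/4$, (C) gives

$$
\langle N\rangle\le\frac{z^2}{(1-z^2)^2}\big\langle(s-\delta)^2\big\rangle\le\frac\kappa{16}\cdot\frac2{m^2}.
$$

Now take $\gamma=e^{-s_0}$ with $s_0=\langle s^2\rangle^{1/2}$. Convexity gives $|e^{-s}-\gamma|\le|s-s_0|(1-\gamma)/s_0$, and therefore

$$
N\le n(s-s_0)^2\,\frac{\tanh(s_0/2)}{s_0^2}\le\frac{n(s-s_0)^2}{2s_0},\qquad \langle N\rangle\le n\big(s_0-\langle s\rangle\big).
$$

The function $s/\sinh s$ decreases. Applying (C) to the density $ne^{-n(s-\delta)}$ gives

$$
\frac{\langle s^2\rangle}{\langle s\rangle}\le\delta+\frac1n\le\langle s\rangle+\frac1n .
$$

With $X=n\langle s\rangle$, it follows that $\langle N\rangle\le\sqrt{X^2+X}-X\le\min\{1/2,\sqrt X\}$. Also, $X\le1/\Lambda_m$, because $s\le\sinh s$. This proves (19).

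By Lemma 5, (19) gives the lower bound in (17). It also gives $W_k(\log)\ge\frac23\Lambda_k\ge\frac13C_k\Lambda_k$, which completes (16).

(i) Jensen's inequality with the weights $(1-z^2)z^{2j}$ gives

$$
\Lambda_m\ge\frac{2z^m}{(1-z^2)\big(m+2z^2/(1-z^2)\big)}\ge\frac{2z^m}{(1-z^2)(m+\sqrt\kappa/2)}.
$$

Furthermore, $z^{2k}\le e^{-4k/\sqrt\kappa}\to0$, so $C_k\sim C_\infty$. The claims follow from (16) and (17).

(ii) Here $\delta\sim2/\sqrt\kappa$ and $k\delta\to0$. Since $1/s\le2/(1-e^{-2s})\le1/s+2$, formula (18) shows that both $2\Lambda_k$ and $2\Lambda_{2k}$ equal $\log(\kappa/k^2)+O(1)$. The claims follow from

$$
\frac{2\Lambda_{2k}}{1+\Lambda_{2k}^{-1/2}}\le G_k(\log)\le W_k(\log)\le C_k\Lambda_k\le2\Lambda_k.\qquad\square
$$

**Theorem 2.** *For all $k\ge1$ and $0<a<b$,*

$$
V_k(\log)\le\frac{5\sqrt\kappa}{k}\,z^{k-1}.
$$

**Proof.** Let $c$ be the point of $[a,b]$ nearest to $1$, so that $|\log(x/c)|\le|\log x|$ on $[a,b]$. Lemma 1 with $\tau=a/2$ implies

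$$
\|r_{\log}\|_\sigma\le\big\|\sqrt{x/a}\,(\log x-p)\big\|_\sigma\qquad(p\in\mathcal P_{k-1}).\tag{20}
$$

For $k=1$, the choice $p=\log c$ gives $V_1(\log)\le\sqrt\kappa$.

Let $k\ge2$. The Christoffel–Darboux formula [13] reads

$$
K(y):=\frac12+\sum_{j=1}^{k-1}T_j(\eta)T_j(y)=T_k(\eta)\,\frac{T_{k-1}(y)-vT_k(y)}{2(\eta-y)},\qquad v=\frac{T_{k-1}(\eta)}{T_k(\eta)}\in[z,1).
$$

On $[-1,1]$, we have $|T_{k-1}(y)-vT_k(y)|\le|1-v\zeta|\le\sqrt{2v(\eta-y)}$. Since $x/a=(\eta-y)/(\eta-1)$,

$$
\sqrt{x/a}\,|K(y)|\le\Big(\frac{T_k(\eta)T_{k-1}(\eta)}{2(\eta-1)}\Big)^{1/2}\le M:=\frac{z^{1-k}(1+z^{2k-2})}{2(1-z)}.
$$

The value $K(\eta_t)$ increases with $t$, and

$$
K(\eta_t)\ge\frac14\sum_{|j|\le k-1}(zz_t)^j\ge\frac{(zz_t)^{1-k}(1-z^{4k-4})}{4(1-zz_t)}.
$$

As $2k-2\ge k$, we conclude that

$$
\frac M{K(\eta_t)}\le\frac{2z_t^{k-1}(1-zz_t)}{(1-z)(1-z^k)}.\tag{21}
$$

We have $\log(x/c)=(x-c)\int_0^\infty\frac{dt}{(x+t)(c+t)}$. Define $p$ by

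$$
\log x-p(x)=(x-c)\int_0^\infty\frac{K(y)}{K(\eta_t)}\,\frac{dt}{(x+t)(c+t)}.
$$

Then $p\in\mathcal P_{k-1}$, because $1-K(y)/K(\eta_t)$ is divisible by $x+t$. The right side equals $\log(x/c)\,K(y)$ times the mean of $1/K(\eta_t)$ under the density proportional to $1/((x+t)(c+t))$.

The function $(x+t)(c+t)/(a+t)^2$ is nonincreasing in $t$. By (C), that mean is at most the mean under the density $a/(a+t)^2$. Hence (20) gives

$$
V_k(\log)\le J:=\int_0^\infty\frac M{K(\eta_t)}\,\frac{a\,dt}{(a+t)^2}.
$$

We bound $J$ in two ways. First, $J\le M/K(\eta)\le4z^{k-1}/(1-z^k)$. Second, substitute $\xi=z_t$, for which $a/(a+t)=(1-z)^2\xi/\big(z(1-\xi)^2\big)$. By (21),

$$
J\le\frac{2(1-z)}{z(1-z^k)}\int_0^z\xi^{k-1}\frac{(1-z\xi)(1+\xi)}{(1-\xi)^3}\,d\xi\le\frac{2(1+z)^2z^{k-1}}{k(1-z)(1-z^k)}\le\frac{4\sqrt\kappa\,z^{k-1}}{k(1-z^k)}.
$$

Here we used that the fraction in the integrand increases with $\xi$, and that $(1+z)/(1-z)=\sqrt\kappa$. With $Y=k/\sqrt\kappa$, we have $z^k\le e^{-2Y}$, so

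$$
J\le\frac{4\sqrt\kappa\,z^{k-1}}k\cdot\frac{\min\{Y,1\}}{1-e^{-2Y}}\le\frac4{1-e^{-2}}\cdot\frac{\sqrt\kappa\,z^{k-1}}k .
$$

Since $4/(1-e^{-2})<5$, the theorem follows. $\square$

For a function $q$ on $[a,b]$, define the geometric mean

$$
\mathcal G(q)=\exp\left(\frac1\pi\int_a^b\frac{\sqrt{ab}\,\log|q(x)|}{x\sqrt{(x-a)(b-x)}}\,dx\right).
$$

Since $\sqrt{ab}/x=(1-z^2)/|1-z\zeta|^2$, the exponent is a Poisson integral. Thus $\mathcal G(|D|)=D(z)$ for the polynomials $D$ introduced before Lemma 3.

**Theorem 3.** *Fix $0<a<b$ and $f\in\mathcal F$ with $0\in\operatorname{supp}\mu$. As $k\to\infty$,*

$$
W_k(f)\sim C_\infty I_k(f)\sim C_\infty E_{k-1}(f),\qquad V_k(f)\sim\frac{C_\infty E_{k-1}(f)}{\mathcal G(f)}.
$$

**Proof.** Consider the probability measures $d\nu_k=\mathcal E_k\,d\mu/I_k(f)$. For $\varepsilon>0$, we have $\mu([0,\varepsilon])>0$, and so

$$
\nu_k([2\varepsilon,\infty))=O\big((z_{2\varepsilon}/z_\varepsilon)^k\big).
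$$

Hence $\int\varphi\,d\nu_k\to\varphi(0)$ for every bounded continuous $\varphi$. Lemmas 2 and 4 give $W_k(f)\sim C_\infty I_k(f)$. In (14) with $\gamma=z$, we have $N(z_t)\le(z-z_t)^2/(1-z^2)^2$, and so $E_{k-1}(f)\sim I_k(f)$.

For the relative error, fix $D$ and let $R_v^1$ denote $R_v$ for the constant polynomial $1$. By (8),

$$
R_v(\eta_t)=(1+o(1))\,D(z_t)\,R_v^1(\eta_t)\tag{22}
$$

uniformly in $t\ge0$ and $v\in[0,1]$. Note that $D$ is positive on $[0,z]$.

Suppose first that $|D|\le|f|$ on $[a,b]$. Shifting both $A$ and the interval leaves $\zeta$ unchanged. Lemma 3(i) and (iii), applied to $A+tI$, together with (22), give

$$
\|r_t\|_\sigma\le(1+o(1))\,\frac{C_k\mathcal E_k(t)}{D(z_t)}\,\|f\|_\sigma
$$

uniformly in $t$ and $\sigma$. Integration yields

$$
\limsup_{k\to\infty}\frac{V_k(f)}{I_k(f)}\le\frac{C_\infty}{D(z)}=\frac{C_\infty}{\mathcal G(|D|)}.\tag{23}
$$

Suppose next that $|D|\ge|f|$ and that $D$ has no zeros in the closed unit disc. Take $\sigma$ from Lemma 3(ii). By (22) and Lemma 3(iii), $\lambda\to1/2$ and $B\sim C_k\mathcal E_k(0)/D(z)$. Then (13), (22) and (9) give

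$$
\|r_f\|_\sigma\ge(1+o(1))\,C_k\,\||D|\|_\sigma\int\frac{\kappa_t}{\kappa}\,\frac{\mathcal E_k(t)}{D(z_t)}\,d\mu(t).
$$

Here $0<\|f\|_\sigma\le\||D|\|_\sigma$, since $f$ is strictly monotone and $\sigma$ has at least two atoms. Therefore

$$
\liminf_{k\to\infty}\frac{V_k(f)}{I_k(f)}\ge\frac{C_\infty}{\mathcal G(|D|)}.\tag{24}
$$

It remains to choose $D$. By the Weierstrass and Fejér–Riesz theorems [13], every positive continuous function on $[a,b]$ is a uniform limit of functions $|D|$ with $D$ zero-free in the closed disc. In (24), take $|f|\le|D|\le|f|+\varepsilon$ and let $\varepsilon\to0$, using monotone convergence.

For (23), note that $f'$ never vanishes, so $f$ has at most one zero $c\in[a,b]$, and it is simple. If there is such a zero, then $|f(x)|/|x-c|$ is positive and continuous, and

$$
|x-c|=\frac h2\,\big|1-2(\eta-c/h)\zeta+\zeta^2\big|.
$$

This quadratic has its zeros on the unit circle. In either case, we can take $(1-\varepsilon)|f|\le|D|\le|f|$ and let $\varepsilon\to0$. $\square$

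**Theorem 4.**

(i) *For every $k\ge1$,*

$$
W_k(1/x)=C_k\,\frac{b-a}{2ab}\,z^{k-1},
$$

*and the supremum is attained by a matrix of order $k+1$.*

(ii) *For $0<|\alpha|<1$, put*

$$
H_k=\frac{2(ab)^{\alpha/2}z^k}{|\Gamma(-\alpha)|\,(1-z^2)\,k^{1+\alpha}}.
$$

*If $\alpha<0$, then $W_k(x^\alpha)\le C_kH_k$ for every $k\ge1$. For fixed $a$, $b$ and $\alpha$ of either sign, as $k\to\infty$,*

$$
W_k(x^\alpha)\sim C_\infty H_k,\qquad V_k(x^\alpha)\sim\frac{2C_\infty z^k}{|\Gamma(-\alpha)|\,\big(k(1-z^2)\big)^{1+\alpha}}.
$$

**Proof.** Part (i) is Lemma 3 with $D=1$. For (ii), the substitution in (18) gives

$$
I_k(x^\alpha)=\frac{|\sin\pi\alpha|}\pi\int_\delta^\infty t^\alpha\,\frac{2e^{-ks}}{1-e^{-2s}}\,ds,\qquad t=h(\cosh s-\cosh\delta).
$$

Replacing $t$ by $\sqrt{ab}\,(s-\delta)$ and $1-e^{-2s}$ by $1-z^2$ turns this expression into $H_k$, by the reflection formula for $\Gamma$. Convexity gives $t\ge\sqrt{ab}\,(s-\delta)$, so $I_k\le H_k$ when $\alpha<0$. Both replacements are exact to leading order at $s=\delta$, so Watson's lemma gives $I_k\sim H_k$ for either sign.

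Finally, $x=\frac h{2z}|1-z\zeta|^2$ implies

$$
\mathcal G(x)=\sqrt{ab}\,(1-z^2)=a(1+z)^2,\qquad \mathcal G(x^\alpha)=\mathcal G(x)^\alpha.
$$

Apply Lemma 4 and Theorem 3. $\square$

**Remark 1.** Since $C_k\le1+z$, Theorem 1 gives, for all $k$ and $\kappa$,

$$
W_k(\log)\le\frac{\sqrt\kappa+1}k\,z^k,\qquad G_k(\log)\le\frac{\sqrt\kappa+1}{(1+z)k}\,z^{2k}.
$$

The first bound is half of that in (2). No smaller absolute constant is possible, by Theorem 1(i) and because $C_\infty/(1+z)\to1$ as $\kappa\to1$. When $k/\sqrt\kappa\to0$, both bounds in (2) exceed the upper bounds in Theorem 1 by an unbounded factor. For $A^{-1/2}\beta$, Theorem 4 gains a factor of order $k^{-1/2}$ over ([4], Theorem 2).

**Remark 2.** With $\tau=ab/(a+b)$, the weight in Lemma 1 is at most $(\kappa+1)^2/(4\kappa)$, with equality only at $a$ and $b$. Lemma 1 thus refines the Euclidean case of ([10], Theorem 1).

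By Lemma 2, $C_k$ is strictly smaller than the factor in (3). However, it multiplies $I_k(f)\ge E_{k-1}(f)$, so we do not claim that Lemma 4 improves (3) for every $f$ and $k$. It does so for large $k$ under the assumptions of Theorem 3. For the logarithm, (16), (19) and Lemma 2 give $W_k(\log)\le1.77\,E_{k-1}(\log)$ whenever $k\ge\sqrt\kappa$.

**Remark 3.** The constant $5$ in Theorem 2 cannot be replaced by a number below $1/4$, whatever the value of $\kappa$. Indeed, for $a=1$, the arithmetic–geometric mean inequality gives $\mathcal G(\log)\le\log\mathcal G(x)\le2z$. Theorems 1 and 3 then yield

$$
\lim_{k\to\infty}\frac{k\,V_k(\log)}{\sqrt\kappa\,z^{k-1}}\ge\frac{C_\infty}{(1+z)^2}\ge\frac14 .
$$

## 4. Numerical Examples

The following values are evaluations of explicit formulas. They are not used in the proofs.

**Example 1.** The minimum defining $C_\infty$ is attained at

$$
\rho^2=\frac2{1+z^2+\sqrt{1+14z^2+z^4}}.
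$$

Table 1 compares the resulting constant with the earlier bounds.

**Table 1.** Limits as $k\to\infty$ of the bounds for $W_k(\log)$, divided by $E_{k-1}(\log)$.

| | $\kappa=9$ | $\kappa=10^2$ | $\kappa=10^4$ | $\kappa\to\infty$ |
|---|---|---|---|---|
| Bound (2) | 3.000 | 3.636 | 3.960 | 4 |
| Bound (3) | 1.667 | 2 | 2 | 2 |
| Bound (16), equal to the true limit | 1.188 | 1.403 | 1.524 | 1.540 |

**Example 2.** Let $A=\operatorname{diag}(1,9)$ and $k=1$, so that $z=1/2$ and $C_1\approx1.3525$. Theorem 4 gives $W_1(1/x)=\frac49C_1\approx0.6011$. The vector $\beta=(\sqrt{2/3},\sqrt{1/3})^T$ has Ritz value $11/3$, and its error agrees with this number to four digits.

For the logarithm and $\beta=(1,1)^T/\sqrt2$, the error is about $1.21$. The bounds (16), (3) and (2) give about $1.49$, $1.83$ and $4$, respectively.

## 5. Concluding Remarks

For symmetric positive definite matrices with spectrum in a given interval, we have answered the question in [4] about sharper bounds for the logarithm. The upper bounds of Theorem 1 are always within factors $3$ and $3/2$ of the worst case. They are asymptotically exact when $k/\sqrt\kappa$ tends to zero or to infinity. The relative error for $\log(A)\beta$ is bounded in terms of $k$ and $\kappa$ alone, and its worst case on a fixed interval is known asymptotically.

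Some questions remain open. We have no closed formula for $W_k(\log)$ when $k$ is comparable to $\sqrt\kappa$, and the constant in Theorem 2 is not optimal. The proofs use the positivity of $\mu$ and the symmetry of $A$, so they do not cover the exponential or the Arnoldi method.
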